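# A Coupling Proof of the Optimality of Implicit Inversion in the Thick-Slice Wicksell Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feuerverger and Hall estimated the density of sphere radii from thick-slice data by minimizing an empirical least squares criterion. They proved that the resulting integrated squared error is asymptotically that of the best candidate. Their theorem assumes a bounded, compactly supported density, a known or root-$n$ estimable mean radius, and a finite class of candidates that have a common compact support, are uniformly close to the truth, and are not too numerous. This article gives a short, self-contained proof of that theorem, under weaker conditions. Each observed radius is paired with a smaller, artificial radius, and the inversion operator becomes the conditional mean of a difference. One Gaussian integral identifies the law of the artificial radius. Unbiasedness and all required moment bounds follow, with no estimate of the singular inversion kernel.

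KEY WORDS: Coupling; Density estimation; Histogram; Inverse problem; Oracle property; Stereology; Thick slice.

## 1. INTRODUCTION

This article concerns the estimation of a density $f$ of sphere radii from the radii of profiles seen in a slice of positive thickness, a variant of the problem of Wicksell (1925). Feuerverger and Hall (2000), hereafter FH, proposed choosing the estimator from a class of densities by minimizing an estimate of integrated squared error. The main theorem for their method, their Theorem 3, gives conditions under which the ratio of the resulting error to the smallest error in the class tends to 1 in probability. The aim here is to prove that theorem more simply.

The difficulty is that the criterion involves an integral operator $L$ with a singular kernel. FH quoted an inversion formula to show that the criterion is unbiased. To control its variance they bounded the kernel pointwise, applied Hölder's inequality with an exponent tending to 2 as the sample grows, and used polynomial uniform closeness of the candidates to $f$. This costs a logarithmic factor. They finished with Bernstein's inequality, a union bound along slowly decreasing sequences, and a further argument for an unknown mean radius.

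The proof below replaces the analysis of $L$ by a single fact. An observed radius $Y$, with density $g$, can be paired with a variable $Z$ so that, for a constant $\theta\in(0,1)$,

$$
\theta\,L\alpha(Y)=E\{\alpha(Y)-\alpha(Z)\mid Y\},\qquad Z\text{ has density } g-\theta f\text{ on }(0,\infty).
$$

The two densities differ by $\theta f$, which gives unbiasedness. Neither exceeds $g$, which gives the variance bound without a logarithm. What remains is the argument one would use for directly observed data. No result of FH, inversion formula, or concentration theorem is assumed.

The thick-slice equation and its solution are due to Bach (1967) and Goldsmith (1967). FH took their form of the solution from Jakeman (1984), and credited Anderssen (1980) for the transfer of linear functionals from $f$ to $g$. The lemma below is a probabilistic reading of that solution. It reflects the classical positivity of the resolvent of Abel's equation of the second kind (see Gorenflo and Mainardi 1997; Becker 2016), which is a Mittag-Leffler density (Pillai 1990).

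General risk bounds for minimization over finite classes have appeared since FH. Mitchell and van de Geer (2008, sec. 4.1) obtained ratios tending to 1 under margin and exponential moment conditions. Klemelä and Mammen (2010, thm. 1) treated inverse problems, with bounds involving $L^2$ and supremum norms of the inversion operator. Both leave the control of $L$ to be supplied separately. Bellec (2017, thm. 2.2) treated direct observations. The exponential-moment and union-bound step used below is standard and also underlies those papers and FH. The contribution here is the coupling and its use in place of operator estimates, which I have not seen elsewhere.

Section 2 defines the estimator and the coupling. Section 3 states the results, and the Appendix proves them.

## 2. METHODOLOGY

### 2.1 Implicit Inversion in the Thick-Slice Case

Throughout, $f$ is a bounded probability density on $(0,\infty)$, as in FH (sec. 2.1), with finite mean $m$. The slice has known thickness $2\mu>0$. Put $\theta=\mu/(\mu+m)$. The data $Y_1,\ldots,Y_n$ are independent copies of a variable $Y$ with density

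$$
g(y)=\theta\left\{f(y)+\frac{y}{\mu}\int_y^\infty (z^2-y^2)^{-1/2}f(z)\,dz\right\}. \tag{1}
$$

Define

$$
u(t)=e^{t^2/2}\int_t^\infty e^{-v^2/2}\,dv=\int_0^\infty e^{-tv-v^2/2}\,dv, \tag{2}
$$

and write $u_0=u(0)=(\pi/2)^{1/2}$ and $\kappa=u_0/\mu$. For $0\le x\le y$, let

$$
q(x,y)=u\{\kappa(y^2-x^2)^{1/2}\}/u_0 .
$$

For a bounded measurable function $\alpha$ on $(0,\infty)$, set

$$
L\alpha(y)=\theta^{-1}\left\{\alpha(y)-\int_0^y \frac{\partial q}{\partial x}(x,y)\,\alpha(x)\,dx\right\}. \tag{3}
$$

This is the function $C\beta_\alpha$ of FH's equations (5) and (6), because their $a$ equals $u_0q$ and their $C$ equals $(\theta u_0)^{-1}$.

The mean $m$ enters (3) only through the factor $\theta^{-1}$. Replacing it by an estimator $\hat m$ therefore multiplies $L$ by $\rho=(\mu+\hat m)/(\mu+m)$. The estimator $\hat m$ may use the same data, and $\hat m=m$ when the mean is known. With $\|\cdot\|$ denoting the $L^2(0,\infty)$ norm, the criterion is

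$$
\hat\gamma(p)=\|p\|^2-2\hat I(p),\qquad \hat I(\alpha)=\frac{\rho}{n}\sum_{i=1}^n L\alpha(Y_i).
$$

The implicit-inversion estimator $\hat f$ is any measurable minimizer of $\hat\gamma$ over a nonempty, nonrandom class $\bar{\mathcal F}_n$ of bounded densities.

### 2.2 An Auxiliary Radius

The second form in (2) shows that $u$ is positive, smooth, and decreasing. Hence $q(\cdot,y)$ increases continuously to $q(y,y)=1$, and is a distribution function on $[0,y]$. Define $Z\in[0,Y]$ by

$$
P(Z\le x\mid Y=y)=q(x,y),\qquad 0\le x\le y.
$$

This conditional law has an atom at 0 and density $\partial q/\partial x$ on $(0,y)$.

**Lemma.** *The restriction of the law of $Z$ to $(0,\infty)$ has density $g-\theta f$.*

Extend $\alpha$ to the origin by $\alpha(0)=0$, and put $W=\{\alpha(Y)-\alpha(Z)\}/\theta$. Definition (3) then reads

$$
L\alpha(Y)=E(W\mid Y). \tag{4}
$$

The Lemma and the inequality $(a-b)^2\le 2a^2+2b^2$ give

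$$
EW=\int\alpha f,\qquad EW^2\le \frac{4}{\theta^2}\int\alpha^2g,\qquad |W|\le \frac{2}{\theta}\sup|\alpha|. \tag{5}
$$

Apart from linearity, (4) and (5) are the only properties of $L$ that will be used.

## 3. THEORETICAL PROPERTIES

### 3.1 Finite Classes

Let $N_n$ be the number of elements of $\bar{\mathcal F}_n$, and put

$$
\phi_n=\sup_{p\in\bar{\mathcal F}_n}\,\sup_{x>0}|p(x)-f(x)|,\qquad \psi_n=\inf_{p\in\bar{\mathcal F}_n}\|p-f\|^2 .
$$

Write (FH) for the hypotheses of FH's Theorem 3. These are that $N_n\to\infty$ and:

- (a) one compact interval contains the supports of $f$ and of all candidates;
- (b) $\phi_n=O(n^{-\delta})$ for some $\delta>0$;
- (c) $N_n=O\{\exp(Cn\psi_n/\log n)\}$ for every $C>0$.

**Theorem 1.** *In the setting of Section 2.1, let $\hat m-m=O_p(n^{-1/2})$. Assume (FH) or, more generally, that $g$ is bounded, each $N_n$ is finite, and*

$$
\frac{n\psi_n}{(1+\phi_n)\log(2N_n)}\to\infty. \tag{6}
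$$

*Then $\|\hat f-f\|^2/\psi_n\to1$ in probability.*

The case (FH) is the whole of FH's Theorem 3, with $m$ either known or estimated. Under (6) the candidates need not converge uniformly to $f$. If they are merely uniformly bounded, then $\log(2N_n)=o(n\psi_n)$ suffices, which removes the factor $\log n$ from (c).

### 3.2 Histograms and Frequency Polygons

The histograms that FH compute by quadratic programming range over all admissible bin heights, so they do not form a finite class. The bounds (5) cover this case too, through the usual finite-dimensional least squares argument (see, e.g., Massart 2007). The next result is not used in proving Theorem 1.

**Theorem 2.** *In the setting of Section 2.1, let $g$ be bounded and $\hat m-m=O_p(n^{-1/2})$. Suppose that $\bar{\mathcal F}_n$ is a closed subset of the span of $k_n$ bounded orthonormal functions. Then*

$$
\|\hat f-f\|\le\psi_n^{1/2}+O_p\{(k_n/n)^{1/2}\}.
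$$

*In particular, $\|\hat f-f\|^2/\psi_n\to1$ in probability if $n\psi_n/k_n\to\infty$.*

For histograms or frequency polygons with binwidth $h$ on a fixed interval, $k_n=O(h^{-1})$. Suppose that $\psi_n$ is of exact order $h^{2j}$, the typical values being $j=1$ for histograms and $j=2$ for polygons. Then the ratio tends to 1 whenever $nh^{2j+1}\to\infty$. The bin heights need not be discretized or confined to a neighborhood of $f$.

FH's Theorems 1 and 2 concern a different, kernel-based estimator and are not considered here.

## APPENDIX: PROOFS

### Proof of the Lemma

Fix $x>0$. Because $Z\le Y$, equation (1) and Tonelli's theorem give

$$
P(Y>x)-P(Z>x)=P(Z\le x<Y)=\int_x^\infty q(x,y)g(y)\,dy=\theta\int_x^\infty J(z)f(z)\,dz,
$$

where

$$
J(z)=q(x,z)+\frac1\mu\int_x^z q(x,y)\,\frac{y\,dy}{(z^2-y^2)^{1/2}} .
$$

It suffices to show that $J\equiv1$, for then $P(Z>x)=\int_x^\infty(g-\theta f)$ for every $x>0$.

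Put $t=\kappa(z^2-x^2)^{1/2}$ and substitute $s=\kappa(z^2-y^2)^{1/2}$. Since $\mu\kappa=u_0$,

$$
u_0^2J(z)=u_0u(t)+\int_0^t u\{(t^2-s^2)^{1/2}\}\,ds
=e^{t^2/2}\iint_{\substack{s,v>0\\ s^2+v^2>t^2}}e^{-(s^2+v^2)/2}\,dv\,ds .
$$

The last equality follows from the first form in (2): the two summands are the contributions from $s>t$ and $s<t$, respectively. In polar coordinates the double integral equals $(\pi/2)e^{-t^2/2}$. As $u_0^2=\pi/2$, we obtain $J(z)=1$. ∎

### Proof of Theorem 1

*The conditions (FH) imply the general ones.* If $f$ vanishes beyond $R$, then $g$ is bounded by (1), because for $y<R$,

$$
\int_y^R y(z^2-y^2)^{-1/2}\,dz\le\int_y^R z(z^2-y^2)^{-1/2}\,dz\le R.
$$

Condition (b) gives $\phi_n=O(1)$. Condition (c) with $C=1$, together with $N_n\to\infty$, gives $\log(2N_n)\le 2n\psi_n/\log n$ for large $n$. So (6) holds.

From now on, assume the general conditions. They imply $n\psi_n\to\infty$, so we may take $\psi_n$ and $\phi_n$ to be positive. Put $V=4\theta^{-2}\sup g$ and

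$$
\Delta(\alpha)=\frac1n\sum_{i=1}^nL\alpha(Y_i)-\int\alpha f,\qquad 
M_n=\max_{p\in\bar{\mathcal F}_n}\frac{|\Delta(p-f)|}{\|p-f\|^2}.
$$

*The maximum $M_n$ tends to zero.* Fix $\varepsilon>0$ and let $\lambda=\min\{\varepsilon/(2V),\ \theta/(2\phi_n)\}$. Let $\alpha$ be one of the functions $\pm(p-f)$ with $p\in\bar{\mathcal F}_n$. By (5), $|\lambda W|\le1$. Jensen's inequality applied to (4), the bound $e^w\le1+w+w^2$ for $|w|\le1$, and (5) yield

$$
Ee^{\lambda L\alpha(Y)}\le Ee^{\lambda W}\le 1+\lambda\int\alpha f+\lambda^2V\|\alpha\|^2
\le\exp\left(\lambda\int\alpha f+\tfrac12\lambda\varepsilon\|\alpha\|^2\right).
$$

By independence and Markov's inequality,

$$
P\{\Delta(\alpha)>\varepsilon\|\alpha\|^2\}\le\exp\left(-\tfrac12 n\lambda\varepsilon\|\alpha\|^2\right).
$$

There are at most $2N_n$ choices of $\alpha$, each with $\|\alpha\|^2\ge\psi_n$. Hence

$$
P(M_n>\varepsilon)\le 2N_n\exp\left(-\tfrac12\lambda\varepsilon n\psi_n\right),
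$$

which tends to 0 by (6), because $\lambda^{-1}=O(1+\phi_n)$.

*Conclusion.* For $p\in\bar{\mathcal F}_n$ and $\alpha=p-f$, expanding $\|p\|^2$ gives

$$
\hat\gamma(p)-\hat\gamma(f)=\|\alpha\|^2-2\rho\,\Delta(\alpha)-2(\rho-1)\int\alpha f .
$$

By the Cauchy–Schwarz inequality and $\|\alpha\|\ge\psi_n^{1/2}$, the last two terms together have absolute value at most $\eta_n\|\alpha\|^2$, where

$$
\eta_n=2|\rho|M_n+2|\rho-1|\,\|f\|\,\psi_n^{-1/2}=o_p(1)+O_p\{(n\psi_n)^{-1/2}\}=o_p(1).
$$

Let $p_*\in\bar{\mathcal F}_n$ attain $\psi_n$. Then

$$
(1-\eta_n)\|\hat f-f\|^2\le\hat\gamma(\hat f)-\hat\gamma(f)\le\hat\gamma(p_*)-\hat\gamma(f)\le(1+\eta_n)\psi_n .
$$

Since also $\|\hat f-f\|^2\ge\psi_n$, the theorem follows. ∎

### Proof of Theorem 2

Let $e_1,\ldots,e_{k_n}$ be the orthonormal functions. Both $\hat\gamma(p)$ and $\|p-f\|^2$ are continuous and coercive on their span, so $\hat f$ and a best candidate $p_*$ exist. With $V$ and $\Delta$ as above, let $\xi$ be the vector with components

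$$
\xi_j=\hat I(e_j)-\int e_jf=\rho\,\Delta(e_j)+(\rho-1)\int e_jf .
$$

By (4) and (5), $E\{\Delta(e_j)^2\}\le V/n$. By Bessel's inequality, $\sum_j(\int e_jf)^2\le\|f\|^2$. The Euclidean norm $|\xi|$ is therefore $O_p\{(k_n/n)^{1/2}\}$.

The inequality $\hat\gamma(\hat f)\le\hat\gamma(p_*)$ gives

$$
\|\hat f-f\|^2-\psi_n\le2\left\{\hat I(\hat f-p_*)-\int(\hat f-p_*)f\right\}
\le2|\xi|\,\|\hat f-p_*\|\le 2|\xi|\left(\|\hat f-f\|+\psi_n^{1/2}\right).
$$

Factoring the left side shows that $\|\hat f-f\|\le\psi_n^{1/2}+2|\xi|$. ∎
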